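\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fl}{\lfloor q/2\rfloor}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\recc}{recc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\title{Solving Every Tractable Convex Vector Optimization Problem with an Output-Polynomial Number of Scalarizations}
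\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A convex vector optimization problem is tractable if its upper image has polyhedral inner and outer approximations at arbitrarily small Hausdorff distance. Ulus related tractability to self-boundedness and left open how to compute the recession cone of the upper image, which is needed to solve a tractable problem. We give an algorithm that computes this cone exactly, together with an $\epsilon$-approximation, for every tractable problem. For a fixed number $q$ of objectives it solves $O(n^{q+\fl}\log^{q+1}n)$ convex scalar problems, where $n$ is the size of the smallest polyhedral approximation with tolerance $\epsilon/(100q)$. The bound depends on nothing else: no diameter, bit length or factor $\log(1/\epsilon)$ appears. We also show that $\Omega(n^{\fl})$ scalar problems are necessary, and that the recession cone cannot be computed with the scalarizations used in Benson-type algorithms, even for $q=2$.

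\medskip\noindent
{\bf Keywords:} Vector optimization, unbounded problems, recession cone, polyhedral approximation, output-sensitive algorithms.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 90C60, 52A27
\end{abstract}

\section{Introduction}

In a convex vector optimization problem (CVOP), an $\R^q$-valued convex function is minimized over a convex set with respect to an ordering cone. The object to be computed is the \emph{upper image} $\cP$, a closed convex set whose boundary contains the Pareto frontier. For a linear problem $\cP$ is a polyhedron. It can be computed exactly~\cite{benson}, and for fixed $q$ the number of scalar problems needed is polynomial in the size of the output~\cite{bokler}. For a nonlinear problem one asks for an \emph{$\epsilon$-solution}, a finite set that generates inner and outer polyhedral approximations of $\cP$. Algorithms for compact feasible regions are given in~\cite{ess,lru}.

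Without compactness such approximations need not exist. Ulus~\cite{ulus} called a problem \emph{tractable} if they do, and identified the relevant property, \emph{self-boundedness}: $\cP$ lies in a translate of its own recession cone. The tractable problems are the self-bounded ones whose recession cone is polyhedral, see also~\cite{ney,dorfler,dl}. This is an existence result, and \cite{ulus} ends with the open problem of computing the extreme directions of the cone. Later methods for general problems approximate the cone~\cite{wagner,ku}, or use a relative error~\cite{dkl}. An inexact recession cone, however, puts the approximation at infinite Hausdorff distance from $\cP$.

There is a second difficulty. Known bounds on the number of scalarizations depend on the scale of the problem. Those for compact problems involve the tolerance and the extent of the upper image~\cite{auu,alshahrani}. Those for multiplicative approximations involve the bit length of the objective values~\cite{py,vy,dy09,nemesch}, even when the output is guaranteed to be small. A problem with a noncompact feasible region has no such scale. Bounds in terms of the optimal output size alone are known for two objectives~\cite{dy09}, and even there weighted sums cannot achieve them~\cite{ddy}.

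The aim of this paper is to remove both difficulties. Theorem~\ref{thm:main} gives one algorithm that solves every tractable CVOP. It returns the exact recession cone and an $\epsilon$-approximation generated by $O(n\log n)$ feasible points, where $n$ is the size of the smallest approximation with tolerance $\epsilon/(100q)$. For fixed $q$, the numbers of scalarizations and of arithmetic operations are polynomial in $n$ and independent of all other data. In this sense tractable problems behave like linear ones. For $q\geq3$ we are not aware of an earlier bound of this kind, even for compact feasible regions.

Besides Pascoletti--Serafini scalarizations, the algorithm uses a linear-fractional scalarization, which is equivalent to a convex program. We prove that something of this kind is needed: no algorithm that only minimizes convex functions of the objective vector can compute the recession cone. We also prove that the degree of the polynomial must grow linearly with $q$.

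The analysis charges all work to an unknown optimal approximation. A procedure that builds an adaptive grid halves the error at a cost depending only on $n$. A second procedure skips any range of tolerances on which the optimal size is constant. Together they need $O(n\log n)$ rounds, whatever the initial error. These two procedures are the main new ingredients. The others adapt known ideas: walking along tangents~\cite{aggarwal,dy08}, probing polytopes~\cite{dey,gkw}, multiplicative Pareto sets~\cite{py}, and simplifying polyhedra by set covering~\cite{ms,clarkson}.

Section~\ref{sect:prelim} fixes the notation. Section~\ref{sect:sets} contains three lemmas on recovering a set from queries. The main theorem and the lower bounds are in Section~\ref{sect:cvop}, and Section~\ref{sect:concl} discusses limitations.

\section{Preliminaries}\label{sect:prelim}

Throughout, $q\geq 2$ is fixed, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. We write $\conv A$, $\cone A$ and $\recc A$ for the convex hull, the convex conic hull and the recession cone of $A$. The dual cone of a cone $D$ is $D^+=\{w \mid w^Ty\geq0 \text{ for all } y\in D\}$, and $y\leq_D z$ means $z-y\in D$. Inequalities between vectors without a subscript are componentwise. A representation $\conv\{v^1,\dots,v^s\}+\cone\{r^1,\dots,r^t\}$ of a polyhedron has \emph{size} $s+t$. Algorithms work in exact real arithmetic.

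We use two published results.
\begin{enumerate}[(F1)]
\item (Upper bound theorem~\cite{mcmullen}; for chains see~\cite{billera}.) A polytope of dimension at most $q$ with at most $m$ vertices, or at most $m$ facets, has $O(m^{\fl})$ faces and $O(m^{\fl})$ chains of faces. By homogenization, a full-dimensional polyhedron in $\R^q$ of size $m$ has $O(m^{\fl})$ facets. Cyclic $q$-polytopes with $m$ vertices have $\Omega(m^{\fl})$ facets.
\item (\cite{chvatal}.) Given $m$ nonempty subsets of a finite set, the greedy algorithm finds a set meeting all of them whose cardinality is at most $1+\ln m$ times the minimum.
\end{enumerate}

\section{On Recovering Sets from Finitely Many Queries}\label{sect:sets}

The first lemma finds the asymptotic slope of a convex function exactly, although the function is only close to a piecewise affine one.

\begin{lemma}\label{lem:slope}
Let $u:\R\to\R$ be convex with $u_\infty:=\lim_{s\to\infty}u(s)/s$ finite, and let $\delta>0$. Put $s_0=0$ and, while $s_i<\infty$,
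\begin{equation}\label{eq:walk}
\theta_i=\inf_{s>s_i}\frac{u(s)-u(s_i)+2\delta}{s-s_i},\qquad
s_{i+1}=\sup\{s\geq s_i\mid u(s)\leq u(s_i)+\delta+\theta_i(s-s_i)\}.
\end{equation}
If $s_{i+1}=\infty$, then $\theta_i=u_\infty$. If $u\leq\hat u\leq u+\delta$ for a piecewise affine function $\hat u$ with $m$ pieces, then $s_{i+1}=\infty$ for some $i<m$.
\end{lemma}

\begin{proof}
The number $\theta_i$ is at least any subgradient of $u$ at $s_i$, and letting $s\to\infty$ gives $\theta_i\leq u_\infty$. If $s_{i+1}=\infty$, then also $u_\infty\leq\theta_i$.

Let $s_{i+1}<\infty$ and put $g(s)=u(s)-u(s_i)+2\delta-\theta_i(s-s_i)$. This function is convex, $g(s_i)=2\delta$ and $g(s_{i+1})=3\delta$. Hence
\begin{equation}\label{eq:ratio}
\frac{g(s)}{s-s_i}\geq\frac{\delta}{s_{i+1}-s_i}
\end{equation}
for $s\geq s_{i+1}$. Suppose that $\hat u$ is affine on $[s_i,s_{i+1}]$. Then $g+\hat u-u$ is affine there and at least $2\delta$ at both ends, so $g\geq\delta$ on the interval. Thus \eqref{eq:ratio} holds for all $s>s_i$, which contradicts the definition of $\theta_i$. So each bounded interval $(s_i,s_{i+1})$ contains one of the $m-1$ breakpoints of $\hat u$.
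\end{proof}

The next lemma is a standard probing result, see~\cite{dey,gkw} for sharper counts. We include a proof because the set may have empty interior and need not be a polytope.

\begin{lemma}\label{lem:probe}
Let $\Lambda\subseteq\R^q$ be nonempty, compact and convex, with support function $\sigma(a)=\max_{w\in\Lambda}w^Ta$. There is a procedure, using only values of $\sigma$, that stops if and only if $\Lambda$ is a polytope, and then returns its vertices. If $\Lambda$ has $m$ faces, it uses $O(m^2)$ values.
\end{lemma}

\begin{proof}
The values of $\sigma$ at the unit vectors and their negatives give a number $R>\max_{w\in\Lambda}\|w\|_1$.

We first describe a search with parameters $a\in\R^q$ and $r>0$. Group the points $a+r(j^{-1},\dots,j^{-q})^T$, $j=1,2,\dots$, into consecutive blocks of $q+1$ points. Each block spans a $q$-simplex. Evaluate $\sigma$ at its vertices and at its centroid $b$, and stop as soon as $\sigma(b)$ is the average of the values at the vertices. By convexity this happens exactly when $\sigma$ is affine on the simplex. Its gradient $w$ there is the unique maximizer of $w^Tb$ over $\Lambda$, hence an extreme point, and $\|b-a\|_\infty\leq r$.

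If $\Lambda$ is a polytope with $m$ faces, then the boundaries of the normal cones at its vertices lie in the at most $m$ hyperplanes orthogonal to its edges. The curve $t\mapsto a+r(t,\dots,t^q)^T$ meets each of them at most $q$ times. So one of the first $qm+1$ blocks lies in a single normal cone, and the search stops after $O(m)$ values.

The procedure maintains a set $V$ of extreme points, initialized by one search. Describe $\conv V$ by inequalities $a^Tw\leq\beta$, listing first at most $2q$ that define its affine hull and then one for each facet. Test $\sigma(a)\leq\beta$ in this order. If all tests pass, then $\Lambda=\conv V$ and we stop. At the first failure, run the search with this $a$ and $r=(\sigma(a)-\beta)/(3R)$. Then
\[
\sigma(b)\geq\sigma(a)-Rr>\beta+Rr\geq\max_{w\in V}w^Tb,
\]
so the extreme point found is new. Add it to $V$ and repeat.

Once the tests of the affine hull have passed, every further inequality that passes defines a different facet of $\Lambda$. So for a polytope, each of the at most $m$ repetitions uses $O(m)$ values.
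\end{proof}

The last lemma concerns upper sets that need not be convex. Let $U\subseteq(1,\infty)^k$ be nonempty and open, with $U+\R^k_+\subseteq U$. For $z\in[1,\infty]^k$ we write $z\in U$ if $z\geq z'$ for some finite $z'\in U$. Define
\[
\tau_j(z)=\inf\{t\in\R\mid (z_1,\dots,z_{j-1},t,z_{j+1},\dots,z_k)\in U\}\in[1,\infty].
\]
The function $\tau_j$ is nonincreasing and does not depend on $z_j$. Since $U$ is open, $z\in U$ if and only if $z_j>\tau_j(z)$.

\begin{lemma}\label{lem:grid}
Let $\gamma>1$. Suppose that there is a finite set $B\subseteq\R$ such that
\begin{equation}\label{eq:hidden}
\text{for every finite } z\in U \text{ there is } z'\in U\cap B^k \text{ with } z'\leq\gamma z.
\end{equation}
Without knowing $B$, and using at most $3k(2|B|+2)^{k-1}$ values of $\tau_1,\dots,\tau_k$, one can find a set $E$ of at most $(2|B|+2)^{k-1}$ finite points of $U$ such that every $z\in U$ satisfies $e\leq\gamma^{2k}z$ for some $e\in E$.
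\end{lemma}

\begin{proof}
We maintain a grid $G=G_1\times\dots\times G_k$, starting from $G_j=\{1,\infty\}$. For every $j$ and $g\in G$ evaluate
\[
t_r=\tau_j(\gamma^{2j-2+r}g),\qquad r=0,1,2,
\]
so that $t_0\geq t_1\geq t_2$. Let $b=g_j>1$, and let $a$ be the predecessor of $b$ in $G_j$. Call $(j,g)$ a \emph{violation} if
\[
t_0<\gamma^{2j-2}b\quad\text{and}\quad t_2\geq\gamma^{2j}a .
\]
In that case $x=\gamma^{1-2j}t_1$ satisfies $a<x<b$. Insert $x$ into $G_j$, and repeat until there is no violation.

To bound the number of insertions, we show that at a violation $B$ meets $(t_{r+1},\gamma t_r]$ for $r=0,1$. For $t>t_r$, let $z$ be $\gamma^{2j-2+r}g$ with its $j$th coordinate replaced by $t$. Then $z\in U$, and \eqref{eq:hidden} gives $z'\in U\cap B^k$ with $z'\leq\gamma z$. Thus
\[
t_{r+1}=\tau_j(\gamma z)\leq\tau_j(z')<z'_j\leq\gamma t .
\]
The claim follows by letting $t\downarrow t_r$, since $B$ is finite.

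For $r=0$ the claim shows that $\gamma^{1-2j}B$ meets $(x,b]$. For $r=1$ it shows that $\gamma^{-2j}B$ meets $(a,x]$. Consider the half-open intervals between consecutive points of $G_j$. Each insertion increases by one the number of them that meet the fixed set $\gamma^{1-2j}B\cup\gamma^{-2j}B$. Hence $|G_j|\leq2|B|+2$ at all times. As $t_r$ does not depend on $g_j$, the bound on the number of values follows.

In the final grid there is no violation. This means that $\gamma^{2j-2}g\in U$ implies $\gamma^{2j}g'\in U$, where $g'$ is $g$ with $g_j>1$ lowered to its predecessor. Given $z\in U$, choose consecutive points $a_j<b_j$ of $G_j$ with $a_j<z_j\leq b_j$. Then $(b_1,\dots,b_k)\in U$. Lowering the coordinates in the order $1,\dots,k$ gives $\gamma^{2k}(a_1,\dots,a_k)\in U$, and this point is at most $\gamma^{2k}z$. So it suffices to let $E$ consist of the minimal finite points of $U\cap\gamma^{2k}G$. There is at most one on each line in the $k$th coordinate direction, and they are determined by the values of $\tau_k$ already computed.
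\end{proof}

\section{Convex Vector Optimization}\label{sect:cvop}

\subsection{Problem Setting and Solution Concepts}

Let $C\subseteq\R^q$ be a closed pointed convex cone and fix $c\in\Int C$. Let $\cX$ be a nonempty convex subset of a Euclidean space, and let $f:\cX\to\R^q$ be $C$-convex. We consider the problem
\begin{equation}\label{P}\tag{P}
\text{minimize } f(x)\text{ with respect to }\leq_C\text{ subject to }x\in\cX .
\end{equation}
No closedness, continuity or constraint qualification is assumed. The upper image is $\cP=\cl(f(\cX)+C)$, and we write $K=\recc\cP$. Note that $c\in\Int K$, and $\Int\cP\subseteq f(\cX)+C$ by convexity. We exclude the trivial case $\cP=\R^q$, which is detected by one scalarization. Following~\cite{ulus}, \eqref{P} is \emph{self-bounded} if $\cP\subseteq p+K$ for some $p\in\R^q$.

\begin{definition}
For $\delta>0$, a polyhedron $Q$ is a \emph{$\delta$-approximation} if $Q\subseteq\cP\subseteq Q-\delta c$. The smallest size of a $\delta$-approximation is denoted by $n(\delta)$, with $n(\delta)=\infty$ if there is none. Problem \eqref{P} is \emph{tractable} if $n(\delta)<\infty$ for all $\delta>0$.
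\end{definition}

Every $\delta$-approximation has recession cone $K$. In particular $n(\delta)\geq q+1\geq3$. Define
\[
\Lambda=\{w\in K^+\mid w^Tc=1\},\qquad \varphi(w)=\inf_{x\in\cX}w^Tf(x)=\inf_{y\in\cP}w^Ty\quad(w\in\Lambda).
\]
The set $\Lambda$ is nonempty, compact and convex, and $K=\{y\mid w^Ty\geq0\text{ for all }w\in\Lambda\}$. For a nonempty finite set $Y\subseteq\cP$ put
\[
\psi_Y(w)=\min_{y\in Y}w^Ty,\qquad \err(Y)=\sup_{w\in\Lambda}\big(\psi_Y(w)-\varphi(w)\big).
\]
By separation,
\begin{equation}\label{eq:err}
\err(Y)\leq h\iff\cP\subseteq\conv Y+K-hc .
\end{equation}
The following characterization is known~\cite{ney,ulus,dorfler,dl}.

\begin{proposition}\label{prop:tract}
The following are equivalent.
\begin{enumerate}[(a)]
\item \eqref{P} is tractable.
\item $n(\delta)<\infty$ for some $\delta>0$.
\item \eqref{P} is self-bounded and $K$ is polyhedral.
\item $\Lambda$ is a polytope and $\varphi$ is finite at its vertices.
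\end{enumerate}
\end{proposition}

\begin{proof}
The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate. Statement (b) implies (c), because every finite set lies in $K-tc$ for large $t$. Under (d), $\varphi$ is finite, concave and upper semicontinuous on a polytope, hence continuous~\cite[Theorems 10.2 and 20.5]{rock}. For $\delta>0$, the relatively open sets $\{w\in\Lambda\mid w^Ty<\varphi(w)+\delta\}$, $y\in\cP$, cover $\Lambda$. A finite subcover and \eqref{eq:err} give (a).
\end{proof}

We access \eqref{P} through two kinds of scalarizations. The first is the Pascoletti--Serafini problem~\cite{ps},
\begin{equation}\label{PS}\tag{PS}
\inf\{t\mid x\in\cX,\ t\in\R,\ f(x)\leq_D p+td\},
\end{equation}
where $p,d\in\R^q$, and $D$ is $C$ or a polyhedral cone containing $C$. It includes the weighted sum problem defining $\varphi(w)$, where $D$ is a halfspace. The second is the linear-fractional problem
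\begin{equation}\label{LF}\tag{LF}
\inf\{t/s\mid x\in\cX,\ s>0,\ t\in\R,\ f(x)\leq_C p-sa+tc\},
\end{equation}
where $p,a\in\R^q$. It finds a tangent from $p$ to a planar section of $\cP$. The Charnes--Cooper substitution $(\xi,\rho,\theta)=(x,1,t)/s$ turns it into the convex program of minimizing $\theta$ subject to $\rho>0$, $\xi\in\rho\cX$ and $\rho f(\xi/\rho)\leq_C\rho p-a+\theta c$.

To \emph{solve} a scalarization means to obtain its optimal value in $[-\infty,\infty]$ and, for any prescribed larger number, a feasible point with objective value below that number. We need neither attainment nor dual solutions.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with input $\epsilon>0$, accessing \eqref{P} only through \eqref{PS} and \eqref{LF}, with the following properties.
\begin{enumerate}[(a)]
\item Let \eqref{P} be tractable, and put $n=n(\epsilon/(100q))$. The algorithm returns finitely many generators of $\recc\cP$ and a set $\bar\cX\subseteq\cX$ of $O(n\log n)$ points such that
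\begin{equation}\label{eq:solution}
\conv f(\bar\cX)+\recc\cP\ \subseteq\ \cP\ \subseteq\ \conv f(\bar\cX)+\recc\cP-\epsilon c .
\end{equation}
It solves $O(n^{q+\fl}\log^{q+1}n)$ scalarizations and performs $n^{O(q^2)}$ other arithmetic operations and comparisons.
\item If \eqref{P} is not tractable, the algorithm either reports this or does not stop.
\end{enumerate}
\end{theorem}

\begin{remark}
If $f(\cX)+C$ is closed, replace each $x\in\bar\cX$ by an optimal solution of \eqref{PS} with $p=f(x)$, $d=c$ and $D=C$. The new points are weak minimizers, and \eqref{eq:solution} still holds. They form a finite weak $\epsilon$-solution in the sense of~\cite[Definition 5.1]{ulus}.
\end{remark}

No bound in terms of $\epsilon$ and the initial error is possible, even for bounded problems.

\begin{ex}
Let $C=\R^3_+$, $c=(1,1,1)^T$, and let $\cP$ be generated by $C$ and the points $v^0=(0,0,1)^T$ and $v^i=(10^i,10^{m-i},0)^T$ for $0<i<m$. Then $c+C\subseteq\cP\subseteq C$ for every $m$. The weight $w^i=(10^{-i-1},10^{i-m-1},1)^T$ takes the value $0.2$ at $v^i$, and at least $1$ at every other $v^j$. So a $\frac14$-approximation has a generating point $y$ with $(w^i)^Ty<0.6$. Every representation of $y$ gives $v^i$ a coefficient above $\frac12$. Hence $n(\frac14)\geq m-1$.
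\end{ex}

In Sections~\ref{sect:cone} and~\ref{sect:selfbdd} we use the notation
\[
\eta=\frac1{100q},\qquad\delta=\eta\epsilon,\qquad n=n(\delta),\qquad N=n^{\fl}.
\]
The algorithm knows $\eta$ and $\delta$, but not $n$.

\subsection{The Recession Cone}\label{sect:cone}

\begin{proposition}\label{prop:cone}
There is a procedure that, whenever it stops, returns the vertices of $\Lambda$ and shows that $\Lambda$ is a polytope. If \eqref{P} is tractable, it stops after $O(N^3)$ scalarizations.
\end{proposition}

\begin{proof}
Let $\pi(y)=\min\{t\mid y+tc\in\cP\}$. This function is convex, and it is finite because $c\in\Int K$ and $\cP\neq\R^q$. Given $a\in\R^q$, put $u(s)=\pi(-sa)$. The vector $(1,\theta)$ is a recession direction of the epigraph of $u$ exactly when $\theta c-a\in K$. Therefore
\[
u_\infty=\min\{\theta\mid\theta c-a\in K\}=\max_{w\in\Lambda}w^Ta=\sigma(a).
\]
One step of \eqref{eq:walk} takes three scalarizations:
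\begin{itemize}
\item $u(s_i)$ is the value of \eqref{PS} with $D=C$, $p=-s_ia$ and $d=c$;
\item $\theta_i$ is the value of \eqref{LF} with $p=-s_ia+(u(s_i)-2\delta)c$;
\item $s_i-s_{i+1}$ is the value of \eqref{PS} with $D=C$, $p=-s_ia+(u(s_i)+\delta)c$ and $d=a-\theta_ic$.
\end{itemize}
The closure in the definition of $\cP$ does not affect these values, because $\Int\cP\subseteq f(\cX)+C$, $\cP+tc\subseteq\Int\cP$ for $t>0$, and the last point $p$ lies in $\Int\cP$. By Lemma~\ref{lem:slope}, the recursion returns $\sigma(a)$ whenever it stops. We run Lemma~\ref{lem:probe} with this subroutine.

Let $Q$ be a $\delta$-approximation of size $n$, and put $\hat u(s)=\min\{t\mid tc-sa\in Q\}$. Then $u\leq\hat u\leq u+\delta$, and $\hat u$ has at most as many pieces as $Q$ has facets. By (F1), each value of $\sigma$ costs $O(N)$ scalarizations. Since $K$ is generated by at most $n$ directions, $\Lambda$ has at most $n$ facets and $O(N)$ faces. Hence $O(N^2)$ values of $\sigma$ suffice.
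\end{proof}

\subsection{Self-Bounded Problems}\label{sect:selfbdd}

Assume now that \eqref{P} is tractable and that $\Lambda$ is known. Put $k=\dim\Lambda+1\leq q$. Whenever the algorithm stores a point $f(x)$, it also stores $x$. For $h\geq\delta$ let
\[
\nu(h)=\min\{|Y|\mid Y\subseteq\cP,\ \err(Y)\leq h\}.
\]
This function is nonincreasing and takes values in $\{1,\dots,n\}$.

We need two operations on finite sets.

\medskip\noindent\emph{Triangulation.} For a finite set $Y\subseteq\cP$ and $\beta_0<\min_\Lambda\psi_Y$, the polytope $\{(w,\beta)\mid w\in\Lambda,\ \beta_0\leq\beta\leq\psi_Y(w)\}$ has dimension $k$ and at most $|Y|+n+1$ facets. Project the barycentric subdivision of its upper facets onto $\Lambda$. This gives a set $\cT(Y)$ of $(k-1)$-simplices covering $\Lambda$, and by (F1),
\begin{equation}\label{eq:triang}
|\cT(Y)|=O\big((|Y|+n)^{\fl}\big).
\end{equation}
On each simplex, $\psi_Y(w)=w^Ty$ for a single $y\in Y$, so $\psi_Y-\varphi$ is convex there. Hence $\err(Y)$ is computed exactly by solving the weighted sum problems at the vertices of these simplices.

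\medskip\noindent\emph{Pruning.} For finite sets $\emptyset\neq Z'\subseteq Z\subseteq\cP$, let $\gap(Z')=\max_\Lambda(\psi_{Z'}-\psi_Z)$. The hyperplanes $w^T(z-z')=0$, for distinct $z,z'\in Z$, cut $\Lambda$ into polytopes on which every $\psi_{Z'}$ is affine. Let $\Gamma$ be the set of their vertices, so $|\Gamma|\leq(|Z|^2+n)^q$. The maximum defining $\gap(Z')$ is attained in $\Gamma$, and therefore belongs to
\[
\Theta(Z)=\{w^Tz-\psi_Z(w)\mid w\in\Gamma,\ z\in Z\}.
\]
For $\theta\geq0$, we have $\gap(Z')\leq\theta$ exactly when $Z'$ meets $\{z\in Z\mid w^Tz\leq\psi_Z(w)+\theta\}$ for every $w\in\Gamma$. Let $Z[\theta]$ be the greedy solution of this covering problem, and put $\ell(Z)=1+\lceil\log_2|\Gamma|\rceil=O(\log(|Z|+n))$. By (F2),
\begin{equation}\label{eq:prune}
\err(Z[\theta])\leq\err(Z)+\theta,\qquad |Z[\theta]|\leq\ell(Z)\min\{|Z'|\mid\gap(Z')\leq\theta\}.
\end{equation}
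Pruning requires no scalarization.

\medskip
We first show that the error can be halved at a cost that does not depend on its size.

\begin{lemma}[Refinement]\label{lem:refine}
Let $Y\subseteq f(\cX)$ be finite and $H\geq\max\{\err(Y),\epsilon\}$. With $O(|\cT(Y)|\,n^{q-1})$ scalarizations one can find $Y^+\subseteq f(\cX)$ such that $\err(Y^+)\leq H/2$ and $|Y^+|=O(n\log(n+|Y|))$.
\end{lemma}

\begin{proof}
Let $V=\{v^i\}$ be the set of generating points of a $\delta$-approximation of size $n$. It is used only in the analysis. Note that $\delta\leq\eta H$.

Fix $S\in\cT(Y)$ with vertices $w^1,\dots,w^k$, and let $y^0\in Y$ attain $\psi_Y$ on $S$. Define an affine map $\zeta:\R^q\to\R^k$ and a set $U$ by
\[
\zeta_j(y)=1+\frac{(w^j)^Ty-\varphi(w^j)}{H},\qquad U=\{z\in\R^k\mid z>\zeta(y)\text{ for some }y\in\cP\}.
\]
We have $\zeta_j\geq1$ on $\cP$ and $\zeta_j(y^0)\leq2$. The map $\zeta$ is nondecreasing along $K$, so $U$ does not change if $\cP$ is replaced by $f(\cX)$. It is an open upper set in $(1,\infty)^k$.

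\emph{Step 1: evaluating $\tau_j$.} Given $z$, let $I=\{l\neq j\mid z_l<\infty\}$. If $I\neq\emptyset$, compute
\begin{equation}\label{eq:minmax}
\inf_{x\in\cX}\max_{l\in I}\big(\zeta_l(f(x))-z_l\big).
\end{equation}
If this value is nonnegative, then $\tau_j(z)=\infty$. If it is negative or $I=\emptyset$, then convexity of the functions $\zeta_l\circ f$ gives
\[
\tau_j(z)=\inf\{\zeta_j(f(x))\mid x\in\cX,\ \zeta_l(f(x))\leq z_l\text{ for }l\in I\}.
\]
The vectors $w^l\in C^+$ are linearly independent. So both problems have the form \eqref{PS}, with $D$ defined by the inequalities $(w^l)^Ty\geq0$ for the indices involved.

\emph{Step 2: condition \eqref{eq:hidden} holds with $\gamma=1+4\eta$ and $|B|=O(n)$.} Let $B$ consist of the numbers $(1+\eta)^r\zeta_j(v^i)$, for all $i,j$ and all integers $r$ with $\eta/(q+1)\leq(1+\eta)^r\leq1+\eta$.

Let $z>\zeta(y)$ with $y\in\cP$. We have $y+\delta c\in\conv V+K$. By Carath\'eodory's theorem, some convex combination $v$ of at most $q+1$ points of $V$ satisfies $\zeta_j(v)\leq\zeta_j(y)+\eta\leq(1+\eta)z_j$ for all $j$. Delete the terms with coefficient below $\eta/(q+1)$ and renormalize. This gives $v'\in\cP$ with $\zeta(v')\leq\zeta(v)/(1-\eta)$.

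For each $j$, let $v^i$ maximize $\zeta_j$ among the remaining terms. Then
\[
\frac{\eta}{q+1}\,\zeta_j(v^i)\leq\zeta_j(v')\leq\zeta_j(v^i).
\]
So there is $z'_j\in B$ with $\zeta_j(v')<z'_j\leq(1+\eta)\zeta_j(v')$. Thus $z'\in U\cap B^k$, and $z'\leq\frac{(1+\eta)^2}{1-\eta}z\leq\gamma z$ because $\eta\leq1/5$.

\emph{Step 3: the error on $S$.} Apply Lemma~\ref{lem:grid}. For each $e\in E$, problem \eqref{eq:minmax} with $z=e$ and $I=\{1,\dots,k\}$ gives $y^e\in f(\cX)$ with $\zeta(y^e)<e$. Altogether this takes $O(n^{q-1})$ scalarizations.

Let $w=\sum_j\mu_jw^j\in S$, where $\mu$ is the vector of barycentric coordinates. Then $\mu^T\zeta(y)-w^Ty/H$ does not depend on $y$. Put $\alpha=\inf_{y\in\cP}\mu^T\zeta(y)=\inf_{z\in U}\mu^Tz$. We have $\alpha\leq\mu^T\zeta(y^0)\leq2$ and $\min_e\mu^T\zeta(y^e)\leq\gamma^{2k}\alpha$. Therefore
\[
\min_{e\in E}w^Ty^e-\varphi(w)\leq(\gamma^{2k}-1)\alpha H\leq2\big(\exp(8q\eta)-1\big)H\leq H/5 .
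\]

\emph{Step 4: pruning.} Let $Z$ collect the points $y^e$ over all $S\in\cT(Y)$, so that $\err(Z)\leq H/5$. By \eqref{eq:err}, each point $v^i+(H/5)c$ lies in the sum of $K$ and the convex hull of at most $q+1$ points of $Z$. Together these points form a set $Z'\subseteq Z$ with $|Z'|\leq(q+1)n$ and
\[
\psi_{Z'}\leq\psi_V+H/5\leq\varphi+\delta+H/5\leq\psi_Z+H/4\quad\text{on }\Lambda .
\]
By \eqref{eq:triang} and \eqref{eq:prune}, the set $Y^+=Z[H/4]$ has the required properties.
\end{proof}

Refinement alone would take a number of rounds that grows with the logarithm of the initial error divided by $\epsilon$. The next step removes this dependence. Let $Y\subseteq f(\cX)$ be finite.

\medskip\noindent\emph{Jump.} For each $S\in\cT(Y)$, with centroid $w_S$, find $y_S\in f(\cX)$ with $w_S^Ty_S\leq\varphi(w_S)+\delta$. Let $J$ be the set of these points. Choose the smallest $\theta\in\Theta(J)$ with $|J[\theta]|\leq\ell(J)|Y|$; the largest element of $\Theta(J)$ has this property by \eqref{eq:prune}. Return whichever of $Y$ and $J[\theta]$ has the smaller error, and call it $Y'$.

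\begin{lemma}[Jump]\label{lem:jump}
Let $k\geq2$, $H=\err(Y)$ and $L=8q+1$. If $\delta\leq h\leq H$ and $\nu(h)=\nu(LH)$, then
\[
\err(Y')\leq q\,4^{q+1}\,|\cT(Y)|\,h .
\]
\end{lemma}

\begin{proof}
Write $\cT=\cT(Y)$, and let $\vol$ denote $(k-1)$-dimensional volume. Choose $V\subseteq\cP$ with $|V|=\nu(h)$ and $\err(V)\leq h$. The cells $A_v=\{w\in\Lambda\mid w^Tv=\psi_V(w)\}$, $v\in V$, cover $\Lambda$. For $S\in\cT$ let $S'=\frac12(S+w_S)$. We claim that for every $v\in V$ there is $S\in\cT$ with
\begin{equation}\label{eq:deep}
S'\subseteq A_v\quad\text{and}\quad\vol A_v\leq4^{k-1}|\cT|\vol S' .
\end{equation}

If $|V|=1$, take a simplex of largest volume. Otherwise consider the concave function $m(w)=\psi_{V\setminus\{v\}}(w)-w^Tv$, so that $A_v=\{w\in\Lambda\mid m(w)\geq0\}$. Since $|V|-1<\nu(LH)$, there is $w^*\in\Lambda$ with $\psi_{V\setminus\{v\}}(w^*)>\varphi(w^*)+LH$. As $\psi_V(w^*)\leq\varphi(w^*)+H$, we get $m(w^*)>8qH$. Hence $A_v$ has positive volume, and
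\[
m>4qH\quad\text{on } A':=\tfrac12(A_v+w^*).
\]
Choose $S\in\cT$ with $\vol(S\cap A')\geq\vol A'/|\cT|$. The inequality in \eqref{eq:deep} follows.

To prove the inclusion, let $y\in Y$ attain $\psi_Y$ on $S$. Then $w^Ty-H\leq\varphi(w)\leq w^Ty$ on $S$. So for each $v'\in V$ the affine function $\alpha_{v'}(w)=w^T(v'-y)+H$ is nonnegative on $S$. Suppose that some $v'\neq v$ attains $\psi_V$ at a point $w'\in S'$. Then $\alpha_{v'}(w')\leq h+H\leq2H$. All barycentric coordinates of $w'$ in $S$ are at least $1/(2k)$, so $\alpha_{v'}\leq4kH$ at the vertices of $S$, and hence on $S$. It follows that $m\leq\alpha_{v'}-\alpha_v\leq4qH$ on $S$. This contradicts $S\cap A'\neq\emptyset$, and \eqref{eq:deep} is proved.

For $v$ and $S$ as in \eqref{eq:deep}, put $\alpha(w)=w^T(y_S-v)+h$. On $A_v$ we have
\[
\alpha(w)\geq w^Ty_S-\varphi(w)\geq0,
\]
while $\alpha(w_S)\leq\delta+h\leq2h$. Since $w_S$ is also the centroid of $S'$, the values of $\alpha$ at the vertices of $S'$ are nonnegative and have sum at most $2kh$. Let $w\in A_v$. The absolute value of each barycentric coordinate of $w$ with respect to $S'$ is the volume of a simplex contained in $A_v$, divided by $\vol S'$. By \eqref{eq:deep} it is at most $4^{k-1}|\cT|$. Therefore
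\[
w^Ty_S-\varphi(w)\leq\alpha(w)\leq h':=2q\,4^{q}|\cT|h\qquad(w\in A_v).
\]
Taking one point $y_S$ for each $v$, we obtain $J^*\subseteq J$ with $\err(J^*)\leq h'$ and $|J^*|\leq\nu(LH)\leq|Y|$. By \eqref{eq:prune}, the number $\gap(J^*)\in\Theta(J)$ is an admissible choice of $\theta$, and it is at most $h'$. So $\err(J[\theta])\leq\err(J)+h'\leq2h'$.
\end{proof}

We can now state the algorithm.

\medskip\noindent\textbf{Algorithm.}
\begin{enumerate}[1.]
\item Compute the vertices of $\Lambda$ by Proposition~\ref{prop:cone}, and from them generators of $K$.
\item Compute $\varphi$ at the vertices of $\Lambda$. If a value is $-\infty$, report that \eqref{P} is not tractable and stop.
\item For one vertex $w$, find $x\in\cX$ with $w^Tf(x)\leq\varphi(w)+\delta$. Put $Y_0=\{f(x)\}$ and $r=0$.
\item While $\err(Y_r)>\epsilon$, perform round $r$: obtain $Y_r'$ from $Y_r$ by a jump; obtain $Y_{r+1}$ from $Y_r'$ by refinement with $H=\max\{\err(Y_r'),\epsilon\}$; increase $r$ by one.
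\item Return the generators of $K$ and the stored preimages $\bar\cX$ of the points of $Y_r$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If Step 3 is reached, then \eqref{P} is tractable by Proposition~\ref{prop:tract}, and a report in Step 2 is correct for the same reason. This proves (b).

Let \eqref{P} be tractable. Steps 1--3 take $O(N^3)$ scalarizations, and any output satisfies \eqref{eq:solution} by \eqref{eq:err}. If $k=1$, no round is performed, so assume $k\geq2$.

By the definition of the jump and \eqref{eq:triang}, $|Y_r'|=O(|Y_r|\log(n+|Y_r|))$. Lemma~\ref{lem:refine} then gives $|Y_{r+1}|=O(n\log(n+|Y_r|))$. By induction, uniformly in $r$,
\[
|Y_r|=O(n\log n),\qquad|Y_r'|=O(n\log^2n).
\]
Thus every triangulation used has $O(N\log^qn)$ simplices, and a round takes $O(Nn^{q-1}\log^qn)$ scalarizations.

It remains to count the rounds. Choose $M=O(N\log^qn)$ with $M\geq q\,4^{q+1}|\cT(Y_r)|$ for all $r$, and put $s=1+\lceil\log_2(LM)\rceil=O(\log n)$. Write $H_r=\err(Y_r)$ and $H_r'=\err(Y_r')\leq H_r$. If round $r+1$ is performed, then $H_{r+1}>\epsilon$, so Lemma~\ref{lem:refine} gives $H_{r+1}\leq H_r'/2$.

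Suppose that round $r+s$ is performed, and let $h=LH_{r+s}$. Then
\[
\delta<h\leq L2^{-s}H_r'\leq\frac{H_r'}{2M}\leq H_r .
\]
If $\nu(h)=\nu(LH_r)$, then Lemma~\ref{lem:jump} gives $H_r'\leq Mh\leq H_r'/2$, which is impossible since $H_r'>0$. Hence
\[
\nu(LH_{r+s})>\nu(LH_r).
\]
As $\nu$ takes values in $\{1,\dots,n\}$, there are at most $ns=O(n\log n)$ rounds. The total number of scalarizations is
\[
O(N^3+Nn^q\log^{q+1}n)=O(n^{q+\fl}\log^{q+1}n).
\]
All other computations concern grids, convex hulls and hyperplane arrangements of $n^{O(q)}$ objects in dimension $O(q)$, and greedy covers of the resulting set systems. They take $n^{O(q^2)}$ operations.
\end{proof}

Through the usual reduction of convex projection to vector optimization~\cite{kr}, the theorem applies to arbitrary closed convex sets. This gives an algorithmic counterpart of the approximation theorem of Ney and Robinson~\cite{ney}.

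\begin{corollary}
Let $A\subseteq\R^{q-1}$ be a closed convex set at Hausdorff distance at most $\rho>0$ from an unknown polyhedron of size $m$. Given $\rho$, one can compute $\recc A$ and a polyhedron contained in $A$ at Hausdorff distance $O(\rho)$ from $A$, by solving $O(m^{q+\fl}\log^{q+1}(m+1))$ convex programs over $A$.
\end{corollary}

\begin{proof}
Take $\cX=A$, $f(x)=(x,-\sum_ix_i)$, $C=\R^q_+$ and $c=(1,\dots,1)^T$. Let $A'$ be the unknown polyhedron. Then $f(A')+C+\sqrt q\rho c$ is a $2\sqrt q\rho$-approximation of size at most $m+q$. Since $\recc A'=\recc A$, we get $K=f(\recc A)+C$ and $\recc A=f^{-1}(K)$. Run the algorithm with $\epsilon=200q^{3/2}\rho$. By \eqref{eq:solution}, each $x\in A$ has a point $x'\in\conv\bar\cX+\recc A$ with $f(x')\leq f(x)+\epsilon c$. This implies $\|x-x'\|_1\leq2q\epsilon$.
\end{proof}

\subsection{Lower Bounds}

In this section $C=\R^q_+$, $c=(1,\dots,1)^T$, $f$ is the identity and $\cX=\cP$. A \emph{query} asks to solve $\inf_{x\in\cX}g(f(x))$ for a function $g:\R^q\to[-\infty,\infty]$. Problem \eqref{PS} is a query with convex $g$, and \eqref{LF} is a query with quasiconvex $g$.

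The first result shows that the degree in Theorem~\ref{thm:main} has the right order in $q$.

\begin{proposition}\label{prop:lower}
Consider a deterministic algorithm that makes quasiconvex queries and finds $\bar\cX$ satisfying \eqref{eq:solution} for every tractable problem. For every $m>q$, there are $\epsilon>0$ and a polyhedral upper image of size at most $m+q$ on which it makes $\Omega(m^{\fl})$ queries.
\end{proposition}

\begin{proof}
Take a cyclic polytope with $m$ vertices. After a generic rotation, and possibly a reflection in the origin, at least half of its facets have an inner normal $w$ with $w^Tc>0$. Compress the polytope in the direction $c$ until these normals are positive vectors, and add $C$. The resulting polyhedron $\cP_0$ has a family $\mathcal F$ of $\Omega(m^{\fl})$ bounded facets.

For $F\in\mathcal F$, let $p_F$ be the centroid of $F$ minus $2\epsilon c$, and put $\cP_F=\conv(\cP_0\cup\{p_F\})+C$. Choose $\epsilon$ so small that $p_F$ violates no facet inequality of $\cP_0$ other than that of $F$, and that $\frac12(p_F+p_{F'})\in\cP_0$ for all $F\neq F'$. The first property gives $\cP_F\cap\cP_{F'}=\cP_0$. The second shows that $\cP_F\cup\cP_{F'}$ is convex. By connectedness, every segment from $\cP_F$ to $\cP_{F'}$ meets $\cP_0$. So every quasiconvex $g$ satisfies
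\[
\inf_{\cP_0}g\leq\max\Big\{\inf_{\cP_F}g,\ \inf_{\cP_{F'}}g\Big\}.
\]
Hence the answer to a query on $\cP_0$ is also correct for all but at most one $\cP_F$. If the algorithm makes fewer than $|\mathcal F|$ queries on $\cP_0$, then for some $F$ it can make the same run on $\cP_F$. Its output then lies in $\cP_0$ and violates \eqref{eq:solution}, because $p_F+\epsilon c\notin\cP_0$.
\end{proof}

The second result shows that the fractional objective in \eqref{LF} matters. It covers weighted sum, Pascoletti--Serafini and norm-minimizing scalarizations, also with additional closed convex constraints on $f(x)$. It does not concern methods that use explicit problem data, such as the dual formulations in~\cite{ku}.

\begin{proposition}\label{prop:impossible}
Let $q=2$. No deterministic algorithm that makes only queries with lower semicontinuous convex $g$ computes $\recc\cP$ for every tractable problem.
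\end{proposition}

\begin{proof}
We construct $\cP$ as the epigraph of a convex function $u$ on $[0,\infty)$ with slopes in $[-2,-1]$. After $i$ queries, $u$ is fixed on $[0,s_i]$, and its later slopes are confined to an interval $I_i=[\alpha_i,\beta_i]$, where $\alpha_i<\beta_i$ and all earlier slopes are at most $\alpha_i$. The answers given so far will be correct for every such convex \emph{completion}. Start with $s_0=0$, $u(0)=0$ and $I_0=[-2,-1]$.

Let $g$ be the next query; we may assume $g\not\equiv+\infty$. All nonempty sublevel sets of $g$ have the same recession cone $R$. This is~\cite[Theorem 8.7]{rock} for proper $g$, and for improper $g$ the sublevel sets coincide. Choose $\theta_i\in(\alpha_i,\beta_i)$ such that $(1,\theta_i)$ is not on the boundary of $R$. Let $\cP'$ be the epigraph of the completion with constant slope $\theta_i$, and answer the query as for $\cP'$.

We claim that there are $\theta'\in(\theta_i,\beta_i]$ and a minimizing sequence $(y^j)$ for $g$ on $\cP'$ such that $y^j_2-\theta'y^j_1$ is bounded below. This is clear if there is a bounded minimizing sequence. Otherwise, there is an unbounded one with $y^j/\|y^j\|\to r\in R\cap\recc\cP'$. If $r_2>\theta_ir_1$, every $\theta'$ close to $\theta_i$ works. If not, then $r$ is a positive multiple of $(1,\theta_i)$, which is therefore interior to $R$. Choose $\theta''>\theta_i$ with $(1,\theta'')\in R$, and replace $y^j$ by $y^j+y^j_1(1,\theta'')$. This stays in $\cP'$, does not increase $g$, and leads to the previous case.

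Extend $u$ with slope $\theta_i$ up to a point $s_{i+1}\geq s_i+1$ beyond the first coordinate of any point returned. Put
\[
I_{i+1}=\big[\theta_i,\ \min\{\theta',\theta_i+2^{-i}/s_{i+1}\}\big].
\]
The epigraph of every new completion lies in $\cP'$. Beyond $s_{i+1}$, the completion is at most $\theta's-(\theta'-\theta_i)s_{i+1}+u(s_i)-\theta_is_i$. By the claim, its epigraph contains all the points $y^j$ if $s_{i+1}$ is large enough. So the answer is correct for every new completion.

If the algorithm stops after $i$ queries, the completions with constant slopes $\alpha_i$ and $\beta_i$ are polyhedral and consistent with all answers, but have different recession cones. If it never stops, the construction defines $u$ on $[0,\infty)$, with limiting slope $\theta_\infty\in\bigcap_iI_i$ and
\[
u(s)-\theta_\infty s\geq-\sum_{i\geq0}(\theta_\infty-\theta_i)(s_{i+1}-s_i)\geq-2 .
\]
This problem is self-bounded with a polyhedral recession cone. So it is tractable, and the algorithm does not stop on it.
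\end{proof}

\section{Concluding Remarks}\label{sect:concl}

Theorem~\ref{thm:main} shows that whenever polyhedral approximations of the upper image exist, they can be computed, with an effort controlled by their size alone. Together with Proposition~\ref{prop:impossible}, it answers the closing question of~\cite{ulus}. The recession cone of a tractable problem can be found by finitely many scalarizations if linear-fractional ones are allowed, and in general it cannot be found by convex queries only.

The result has three limitations. First, it assumes exact optimal values, and Step 1 of the algorithm depends on this. It is a statement about complexity, and we make no claim about numerical performance. Second, on an intractable problem the algorithm may run forever. The bound does give a finite test: for any $m$, after polynomially many scalarizations in $m$, one has either a solution or a proof that $n(\epsilon/(100q))>m$. Third, the comparison is with the best approximation for a smaller tolerance, as is common for three or more objectives~\cite{vy,dy09}. We do not know the least factor that can replace $100q$, nor the exact exponent between $\fl$ and $q+\fl$.

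\end{document}
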